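\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathscr P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Restoring uniqueness on a small ball]{Restoring uniqueness in first order mean field games by changing the costs on a small ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we study first order mean field games with quadratic kinetic energy that have exactly one equilibrium for every horizon and every initial measure. We show that any game on the torus with sufficiently smooth running and terminal couplings acquires this property after its couplings are changed inside one arbitrarily small ball. The same holds on $\R^d$ for smooth, compactly supported terminal couplings with no running cost. In particular, contrary to a conjecture of Graber, uniqueness does not force the potential to be displacement convex. We also prove a lower bound on counterexamples: if $d\ge2$, then under regularity and growth assumptions the conjecture is true for terminal costs that depend on finitely many moments. If $d=1$, it fails with a single moment.
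\end{abstract}

\maketitle

\section{Introduction}

Uniqueness of the Nash equilibrium has been a central question in mean field game theory since its beginnings in \cite{LL,HMC}. For deterministic games on arbitrary horizons, it is usually derived from a monotonicity assumption on the costs. In this article we go in the opposite direction, and ask what uniqueness implies about the costs.

We first describe the game. Let $\Omega$ be $\R^d$ or the torus $\T^d$. A population is a probability measure $\eta$ on curves $\gamma:[0,T]\to\Omega$, with finite mean kinetic energy and a given initial distribution $m_0\in\PP_2(\Omega)$. Its distribution at time $t$ is denoted by $m^\eta(t)$. A player who follows $\gamma$ pays
\begin{equation}\label{eq:J}
J(\eta,\gamma)=\int_0^T\Big(\tfrac12|\dot\gamma(t)|^2+f\big(m^\eta(t),\gamma(t)\big)\Big)\dd t+g\big(m^\eta(T),\gamma(T)\big).
\end{equation}
We call $\eta$ an \emph{equilibrium} if $\eta$-a.e.\ curve minimizes $J(\eta,\cdot)$ among curves with the same starting point. Borrowing a term from \cite{GM}, we say the game has \emph{unconditional uniqueness} if it has exactly one equilibrium for every $T>0$ and every $m_0\in\PP_2(\Omega)$. The case $\Omega=\R^d$, $f=0$ will be called the \emph{reduced game}.

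\subsection{A conjecture on potential games}\label{sec:conj}

Suppose that in the reduced game $g$ is a linear derivative of a function $G$ on $\PP_2(\R^d)$. The game then has the potential
\[
\mathcal J(\eta)=\frac12\int\!\!\int_0^T|\dot\gamma(t)|^2\dd t\dd\eta(\gamma)+G\big(m^\eta(T)\big).
\]
Graber \cite[Theorem 3.4]{Graber} compares the following four statements.
\begin{enumerate}
\item The function $G$ is displacement convex.
\item The coupling $g$ is displacement monotone.
\item The potential $\mathcal J$ has exactly one minimizer for all $T$ and $m_0$.
\item The game has unconditional uniqueness.
\end{enumerate}
(The quantifier on $m_0$ is implicit in his statement and is used in his proof.) He shows that they are equivalent when $G$ is regular and each $g(m,\cdot)$ is convex, and he conjectures that the convexity assumption can be dropped.

The classical argument of Lasry and Lions is enough to contradict the conjecture as stated; see Remark \ref{rem:gauss}. One might then hope to repair it by admitting other types of monotonicity in place of (2). The purpose of this article is to show that no condition on the restriction of a smooth cost to a bounded set can serve, and to identify a natural class of games for which the conjecture is true.

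\subsection{Connection to the literature on uniqueness}

Besides Lasry--Lions and displacement monotonicity, sufficient conditions for uniqueness include anti-monotonicity \cite{MZ}, monotonicity after a canonical transformation \cite{BM}, and the two conditions of Graber and M\'esz\'aros \cite{GM}, which are imposed on the best response map. A small defect of monotonicity can be absorbed by diffusion \cite{CP}, and Delarue \cite{Delarue} restores uniqueness by an infinite dimensional common noise. Non-monotone games with several equilibria are constructed in \cite{BF,BN}. In our results there is no noise, the defect of monotonicity may be arbitrarily large, and the given costs are left untouched outside a small ball. We are not aware of an earlier result of this type.

Couplings that depend on finitely many moments are studied in \cite{BN,GM,GM2}. It is shown in \cite{GM} that convexity of the terminal cost is tied to uniqueness of each player's best response, and that the splitting of mass can produce several equilibria even in a Lasry--Lions monotone game. However, a tie between best responses need not produce several equilibria, because the interaction may decide how the mass splits. We will see that finitely many moments can decide all ties only in dimension one.

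\subsection{Main results}

Let $\omega$ be any ball. We add to the costs a deep well and a Lasry--Lions monotone interaction, both supported in $\omega$. We prove that this gives unconditional uniqueness for any reduced game with a sufficiently smooth, compactly supported coupling (Theorem \ref{thm:terminal}), and for any game on the torus with sufficiently smooth running and terminal couplings (Theorem \ref{thm:running}). No potential structure is needed, but it is preserved when present. The key step is an estimate of the difference between two equilibria by the part of that difference lying in $\omega$. It plays the role that an observability inequality plays for locally damped waves \cite{BLR}.

The added interaction has infinite rank, and in the reduced game with $d\ge2$ this cannot be avoided in general. Under a mild growth assumption, a $C^{1,1}$ terminal cost that depends on finitely many moments and is not convex in $x$ has a continuum of equilibria for some $T$ and $m_0$ (Theorem \ref{thm:ties}). We deduce Graber's conjecture for such couplings when $d\geq 2$, the potential is regular and $D_x^2g$ is continuous (Theorem \ref{thm:conj}). For $d=1$ we give a counterexample with one moment, and a second example showing that (3) does not imply (4) under the regularity assumed in \cite{Graber}.

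Section \ref{sec:ball} contains the construction. Section \ref{sec:moments} contains the lower bound and the one-dimensional examples.

\section{A small ball is enough to restore uniqueness}\label{sec:ball}

\subsection{Preliminaries}

All couplings will be continuous on $\PP_2(\Omega)\times\Omega$, of class $C^1$ in $x$, and of at most quadratic growth. By translating competitors, one sees that the set of optimal curves is closed. Hence our definition of equilibrium agrees with the one in \cite{Graber}, which is stated in terms of $\operatorname{supp}\eta$. The first lemma is standard; cf.\ \cite{LL,CC}.

\begin{lemma}\label{lem:basic}
If $f,g,D_xf,D_xg$ are bounded, an equilibrium exists. In general, if $m_t$ and $m_t'$ are the flows of two equilibria with the same $T$ and $m_0$, and $\mu_t=m_t-m'_t$, then
\begin{equation}\label{eq:LL}
\int_0^T\!\!\int\big(f(m_t,\cdot)-f(m'_t,\cdot)\big)\dd\mu_t\dd t+\int\big(g(m_T,\cdot)-g(m'_T,\cdot)\big)\dd\mu_T\le0 .
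\end{equation}
\end{lemma}

\begin{proof}
By the Euler--Lagrange equation, optimal curves have speed at most $\|D_xg\|_\infty+T\|D_xf\|_\infty$. The populations concentrated on curves with this speed bound form a convex, narrowly compact set. On it the best response correspondence has nonempty convex values and a closed graph, so the Kakutani--Fan--Glicksberg theorem gives an equilibrium.

If $\eta,\eta'$ are equilibria, then $\int J(\eta,\cdot)\dd\eta\le\int J(\eta,\cdot)\dd\eta'$, since the initial distributions agree. Adding the same inequality with $\eta$ and $\eta'$ exchanged gives \eqref{eq:LL}.
\end{proof}

In the reduced game, optimal curves are segments traveled at constant speed. Define
\[
R_{T,m}(x)=\operatorname*{argmin}_{y}\Big\{\frac{|x-y|^2}{2T}+g(m,y)\Big\},\qquad S_{T,m}(y)=y+TD_xg(m,y).
\]
If $y\in R_{T,m}(x)$, then $x=S_{T,m}(y)$. Thus the set $E_{T,m}=\bigcup_xR_{T,m}(x)$ of optimal endpoints consists of those $y$ for which
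\begin{equation}\label{eq:contact}
g(m,z)\ge g(m,y)+D_xg(m,y)\cdot(z-y)-\frac{|z-y|^2}{2T}\qquad\forall z\in\R^d.
\end{equation}

\begin{lemma}\label{lem:reduced}
In the reduced game, $\eta\mapsto m^\eta(T)$ is a bijection from the set of equilibria onto the set of $m\in\PP_2(\R^d)$ such that $m(E_{T,m})=1$ and $S_{T,m}\sharp m=m_0$.
\end{lemma}

\begin{proof}
Against the terminal measure $m$, the optimal curves are exactly the segments from $S_{T,m}(y)$ to $y$ with $y\in E_{T,m}$. The inverse map pushes $m$ forward through the map that sends $y$ to this segment.
\end{proof}

Let $\HH$ be the space of square integrable $\R^d$-valued random variables on an atomless standard probability space. Write $\sharp(Y)$ for the law of $Y$ and $\tilde G(Y)=G(\sharp(Y))$. As in \cite{Graber}, statement (1) means that $\tilde G$ is convex, and (2) means that $Y\mapsto D_xg(\sharp(Y),Y)$ is monotone on $\HH$. We call $G$ \emph{regular} if
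\begin{itemize}
\item $G$ is bounded below and has a linear derivative $g$, with $g$ and $D_xg$ continuous;
\item $\tilde G$ has a Lipschitz gradient, given by $D\tilde G(Y)=D_xg(\sharp(Y),Y)$;
\item $G$ is lower semicontinuous along narrowly convergent sequences with bounded second moments.
\end{itemize}
The first two conditions are the standing hypotheses of \cite[Section 3]{Graber}. The third is weaker than the condition proposed there for the existence of minimizers.

We will use \cite[Theorem 2.4]{Graber}, which in our setting says that if $G$ is bounded below and has a continuous linear derivative, then every minimizer of $\mathcal J$ is an equilibrium. By Jensen's inequality, minimizers of $\mathcal J$ correspond to the joint laws of pairs $(X,Y)$ that minimize
\begin{equation}\label{eq:plan}
\frac1{2T}\E|X-Y|^2+\tilde G(Y)\qquad\text{subject to }\sharp(X)=m_0.
\end{equation}

\begin{lemma}\label{lem:easy}
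If $G$ is regular, then $\mathcal J$ has a minimizer for all $T$ and $m_0$, and $(1)\Leftrightarrow(2)\Rightarrow(4)\Rightarrow(3)$.
\end{lemma}

\begin{proof}
A minimizing sequence of joint laws in \eqref{eq:plan} has bounded second moments, and any narrow limit point is a minimizer. Since minimizers are equilibria, equilibria exist and (4) implies (3). Statements (1) and (2) are equivalent because a differentiable function is convex exactly when its gradient is monotone. Finally, two equilibria can be realized as $(X,Y)$ and $(X,Y')$ with the same $X$. Then $Y+TD\tilde G(Y)=X=Y'+TD\tilde G(Y')$, and (2) gives $Y=Y'$.
\end{proof}

\begin{remark}\label{rem:gauss}
Let $G(m)=\frac12\iint e^{-|x-y|^2}\dd m(x)\dd m(y)$. The kernel has a positive Fourier transform, so \eqref{eq:LL} forces $m_T=m_T'$, and Lemma \ref{lem:reduced} gives (4). But $\tilde G$ is bounded and not constant, so (1) fails. This example is Lasry--Lions monotone. Those that follow need not be.
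\end{remark}

\subsection{Assumptions}

Fix an integer $r\ge d+2$ and a number $M\geq1$. Let $Q$ be a closed ball if $\Omega=\R^d$, and let $Q=\T^d$ otherwise. The norm $\|\cdot\|_{C^r}$ is the largest of the suprema of the partial derivatives of order at most $r$. For a signed measure $\mu$, set
\[
\|\mu\|=\sup\Big\{\int\varphi\dd\mu:\ \|\varphi\|_{C^r}\le1,\ \operatorname{supp}\varphi\subset Q\Big\}.
\]
The given couplings will satisfy the following condition, which involves no sign and no smallness.

\begin{assumption}\label{as:smooth}
The map $m\mapsto h(m,\cdot)$ is continuous from $\PP_2(\Omega)$ to $C^{r+1}$. For all $m,m'$, the function $h(m,\cdot)$ is supported in $Q$ and
\[
\|h(m,\cdot)\|_{C^{r+1}}\le M,\qquad\|h(m,\cdot)-h(m',\cdot)\|_{C^r}\le M\|m-m'\|.
\]
\end{assumption}

For example, take $h(m,x)=\Psi\big(x,\int\kappa(x,y)\dd m(y)\big)$, where $\Psi$ and $\kappa$ are smooth, $\kappa$ may be vector valued, $\Psi(x,\cdot)=0$ for $x\notin Q$, and $\kappa(\cdot,y)=0$ for $y\notin Q$. Then for every $r$ the assumption holds with some $M$.

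Let $\omega\subset Q$ be any open ball. (On $\R^d$ the inclusion is no restriction, since $Q$ can be enlarged.) After a translation we have $\omega=B_{3\rho}$, centered at the origin. On the torus we shrink $\omega$ if necessary and identify it with a Euclidean ball.

Our first ingredient is a well $V\in C_c^\infty(B_\rho)$. We require that $0$ be its only minimum point and that
\[
V(x)=\tfrac12|x|^2-c\qquad\text{for }|x|\le\rho/2,
\]
where $c>0$. Our second ingredient is an interaction. Take $\zeta\in C_c^\infty(\omega)$ with $\zeta=1$ on $B_{2\rho}$, and define
\[
K(x,y)=\zeta(x)\zeta(y)\int_{\R^d}\frac{\cos(\xi\cdot(x-y))}{(1+|\xi|^2)^r}\dd\xi,\qquad q(m,x)=\int K(x,y)\dd m(y).
\]
Since $r\ge d+2$, the kernel $K$ is of class $C^{r+1}$. For the rest of this section, $C$ denotes constants depending only on $d,r,M,Q,\rho,V,\zeta$.

Suppose $h_0$ satisfies Assumption \ref{as:smooth}, $A\ge1$, and $h=h_0+Aq$. With $\mu=m-m'$ we have
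\begin{gather}
\|h(m,\cdot)\|_{C^{r+1}}\le CA,\qquad\|D_xh(m,\cdot)-D_xh(m',\cdot)\|_\infty\le CA\|\mu\|,\label{eq:hbounds}\\
\int\big(h(m,\cdot)-h(m',\cdot)\big)\dd\mu\ge A|\mu|_K^2-M\|\mu\|^2,\label{eq:garding}
\end{gather}
where
\[
|\mu|_K^2:=\iint K\dd\mu\dd\mu=\int_{\R^d}\frac{|\widehat{\zeta\mu}(\xi)|^2}{(1+|\xi|^2)^r}\dd\xi .
\]
By Fourier inversion and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\Big|\int\psi\dd\mu\Big|\le C\|\psi\|_{H^r}|\mu|_K\le C\|\psi\|_{C^r}|\mu|_K\qquad\text{if }\psi=0\text{ outside }B_{2\rho}.
\end{equation}
Multiplying test functions by a cutoff in $C_c^\infty(B_{2\rho})$ that equals $1$ on $B_\rho$, we deduce that
\begin{equation}\label{eq:inside}
\|m-m'\|\le C|m-m'|_K\qquad\text{if }m(Q\setminus B_\rho)=m'(Q\setminus B_\rho)=0.
\end{equation}

For general measures \eqref{eq:inside} is false, because $K$ sees only $\omega$. Thus no choice of $A$ in \eqref{eq:garding} guarantees that $h$ is monotone. But two equilibria come from the same initial measure, and the next lemma shows how to use this.

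\begin{lemma}\label{lem:obs}
Let $S,S',P:\Omega\to\Omega$ each be the identity plus a bounded continuous vector field. Assume that $\|S-\Id\|_{C^r}\le L$, that $\|P-\Id\|_{C^r}\le1/(2d)$, and that $S=P$ outside $B_{2\rho}$. If $m,m'\in\PP(\Omega)$ satisfy $S\sharp m=S'\sharp m'$, then
\[
\|m-m'\|\le C_L\big(|m-m'|_K+\|S-S'\|_\infty\big).
\]
\end{lemma}

\begin{proof}
The map $P-\Id$ has Lipschitz constant at most $1/2$. Hence $P$ is a diffeomorphism and $\|P^{-1}-\Id\|_{C^r}\le C$. Given $\varphi$ with $\|\varphi\|_{C^r}\le1$, set
\[
\varphi_0=\varphi\circ P^{-1},\qquad\psi=\varphi-\varphi_0\circ S .
\]
Then $\|\psi\|_{C^r}\le C_L$, and $\psi=0$ outside $B_{2\rho}$. Since $\int\varphi_0\circ S\dd m=\int\varphi_0\circ S'\dd m'$, we have
\[
\int\varphi\dd(m-m')=\int\psi\dd(m-m')+\int(\varphi_0\circ S'-\varphi_0\circ S)\dd m'.
\]
We bound the first term by \eqref{eq:dual} and the second by the Lipschitz constant of $\varphi_0$.
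\end{proof}

\subsection{The reduced game}

\begin{theorem}\label{thm:terminal}
Let $\Omega=\R^d$. There are constants $A$ and $\Lambda_0$ such that, for every $g_0$ satisfying Assumption \ref{as:smooth} and every $\Lambda\ge\Lambda_0$, the reduced game with
\[
g(m,x)=g_0(m,x)+Aq(m,x)+\Lambda V(x)
\]
has unconditional uniqueness.
\end{theorem}

The idea is as follows. If $\Lambda T$ is large, every player who ends in $Q$ ends in the well. If it is not large, players who end outside the well have hardly moved. Their distribution can then be recovered from $m_0$ and from the distribution inside the well.

\begin{proof}
Existence follows from Lemma \ref{lem:basic}. Let $m,m'$ be the terminal measures of two equilibria, and set $\mu=m-m'$, $h=g_0+Aq$ and $\delta=A/\Lambda$. We claim that there are constants $\delta_*>0$ and $C_*$, independent of $A\ge1$, $\Lambda$, $T$, $m_0$ and $g_0$, such that
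\begin{equation}\label{eq:claim}
\|\mu\|\le C_*|\mu|_K\qquad\text{whenever }\delta\le\delta_*.
\end{equation}
Let $t_0=(\operatorname{diam}Q)^2/c$.

Suppose first that $\Lambda T>t_0$. If $y\in E_{T,m}$ lies in $Q\setminus B_\rho$, then $V$ and $DV$ vanish at $y$. Taking $z=0$ in \eqref{eq:contact} and using \eqref{eq:hbounds}, we get
\[
c\Lambda\le CA+\frac{(\operatorname{diam}Q)^2}{2T}\le C\delta\Lambda+\frac{c\Lambda}2 .
\]
This is impossible for small $\delta$. Hence $m(Q\setminus B_\rho)=0$, and likewise for $m'$, so \eqref{eq:claim} follows from \eqref{eq:inside}.

Suppose next that $\Lambda T\le t_0$. Let $S=S_{T,m}$, $S'=S_{T,m'}$ and $P=\Id+TD_xh(m,\cdot)$, so that $S=P+\Lambda T\,DV$. By \eqref{eq:hbounds}, for $\delta\le1$,
\[
\|P-\Id\|_{C^r}\le C\delta,\qquad\|S-\Id\|_{C^r}\le C,\qquad\|S-S'\|_\infty\le C\delta\|\mu\|.
\]
Since $S\sharp m=m_0=S'\sharp m'$, Lemma \ref{lem:obs} gives $\|\mu\|\le C|\mu|_K+C\delta\|\mu\|$ for small $\delta$. Absorbing the last term proves \eqref{eq:claim}.

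Now fix $A=1+MC_*^2$ and $\Lambda_0=A/\delta_*$. By \eqref{eq:LL}, \eqref{eq:garding} and \eqref{eq:claim},
\[
A|\mu|_K^2\le M\|\mu\|^2\le MC_*^2|\mu|_K^2 .
\]
Hence $|\mu|_K=0$ and $\|\mu\|=0$. It follows that $S_{T,m}=S_{T,m'}$, so $S_{T,m}\sharp\mu=0$. It also follows that $\mu$ vanishes in the interior of $Q$. Off that interior $S_{T,m}$ is the identity, and so $\mu=S_{T,m}\sharp\mu=0$. By Lemma \ref{lem:reduced}, the two equilibria coincide.
\end{proof}

\begin{corollary}\label{cor:potential}
In Theorem \ref{thm:terminal}, suppose $g_0$ is a linear derivative of $G_0$. Then
\[
G(m)=G_0(m)+\frac A2\iint K\dd m\dd m+\Lambda\int V\dd m
\]
is regular, satisfies (3) and (4) but not (1), and agrees with $G_0$ at every $m$ with $m(\omega)=0$.
\end{corollary}

\begin{proof}
The coupling $g$ is a linear derivative of $G$. Integrating it along segments gives $|G(m)-G(m')|\le C(A+\Lambda)\|m-m'\|$, so $G$ is bounded and narrowly continuous. The function $D_xg$ is bounded and Lipschitz in $(m,x)$, so $\tilde G$ has the required gradient by \cite[Proposition 5.48]{CD}. Thus $G$ is regular, and (3) follows from Lemma \ref{lem:easy}.

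If $\tilde G$ were convex, it would be constant, being bounded. Then $g(m,\cdot)$ would be constant and $E_{T,m}=\R^d$ for all $T$. This contradicts the first case in the proof of Theorem \ref{thm:terminal}.
\end{proof}

Given a compact set $Z$, we can place $\omega$ away from $Z$. Unconditional uniqueness therefore says nothing about the restriction of such a potential to $\PP(Z)$. For instance, by cutting off the integrands outside a neighborhood of $Z$, we can arrange that
\[
G(m)=-\int|x|^2\dd m-\Big|\int x\dd m\Big|^2\qquad\text{for }m\in\PP(Z).
\]
For this potential both the displacement and the Lasry--Lions inequalities are reversed.

\subsection{Games with a running cost}

A running coupling acts along the whole trajectory, so we now put the well in the running cost.

\begin{theorem}\label{thm:running}
Let $\Omega=\T^d$. There are constants $A$ and $\Lambda_0$ such that, for all $f_0,g_0$ satisfying Assumption \ref{as:smooth} and every $\Lambda\ge\Lambda_0$, the game \eqref{eq:J} with
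\[
f=f_0+Aq+\Lambda^2V,\qquad g=g_0+Aq
\]
has unconditional uniqueness.
\end{theorem}

We need to know that players enter the well within a time independent of the horizon, and then stay there. Concentration near the minima of the cost is a familiar phenomenon (cf.\ \cite{BK}); we prove the version we need. On the torus, $|x|$ denotes the distance to $0$.

\begin{lemma}\label{lem:capture}
There are constants $T_0,\delta_0>0$, depending only on $V$ and $\rho$, with the following property. Let $\hat T>0$, let $a,b$ be continuous with $|a|,|b|\le\delta_0$, and let $\gamma$ minimize
\begin{equation}\label{eq:rescaled}
\int_0^{\hat T}\Big(\tfrac12|\dot\gamma|^2+V(\gamma)+a(s,\gamma)\Big)\dd s+b\big(\gamma(\hat T)\big)
\end{equation}
among curves in $\T^d$ with the same starting point. Then $|\gamma(s)|<\rho/2$ for $T_0\le s\le\hat T$.
\end{lemma}

\begin{proof}
Let $W=V+c\ge0$ and $\mathcal A(I)=\int_I(\frac12|\dot\gamma|^2+W(\gamma))\dd s$. Set $\lambda=\rho/6$ and $w=\min_{|x|\ge\lambda}W>0$.

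On an interval $I$ of length $\ell\ge2$, compare $\gamma$ with the curve that goes straight to $0$ in unit time, waits there, and rejoins $\gamma$ in unit time. This gives $\mathcal A(I)\le C_0+2\ell\delta_0$, with $C_0$ depending only on $V$. Take $\ell=2+2C_0/w$ and $\delta_0\le w/4$. Then $\mathcal A(I)<w\ell$, so every subinterval of $[0,\hat T]$ of length $\ell$ contains a time at which $|\gamma|\le\lambda$.

Let $T_0=\ell+2$, and suppose that $|\gamma(s)|\ge3\lambda$ for some $s\ge T_0$. Choose $s_1\in[s-\ell-2,s-2]$ with $|\gamma(s_1)|\le\lambda$. If $s+\ell\le\hat T$, choose $s_2\in[s,s+\ell]$ with $|\gamma(s_2)|\le\lambda$; otherwise let $s_2=\hat T$. As long as $|\gamma|\le3\lambda$, the integrand of $\mathcal A$ is at least $\frac{\mathrm d}{\mathrm ds}\frac12|\gamma|^2$. Hence $\mathcal A([s_1,s_2])\ge4\lambda^2$.

Now use the same comparison curve on $[s_1,s_2]$, omitting the return trip in the case $s+\ell>\hat T$. Each trip has action at most $\lambda^2$, so
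\[
\mathcal A([s_1,s_2])\le2\lambda^2+(4\ell+6)\delta_0 .
\]
This is a contradiction if $\delta_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:running}]
Existence follows from Lemma \ref{lem:basic}. Let $\eta,\eta'$ be two equilibria, and use primes for all objects associated with $\eta'$. As before, $A\ge1$ and $\delta=A/\Lambda\le1$. All smallness conditions on $\delta$ will be independent of $A$, $\Lambda$, $T$, $m_0$, $f_0$ and $g_0$.

\emph{Step 1: rescaling.} Use the time variable $s=\Lambda t$. Write $\hat T=\Lambda T$, $m_s=m^\eta(s/\Lambda)$ and $\mu_s=m_s-m_s'$. After division by $\Lambda$, the cost takes the form \eqref{eq:rescaled} with
\[
a(s,\cdot)=\Lambda^{-2}(f_0+Aq)(m_s,\cdot),\qquad b=\Lambda^{-1}(g_0+Aq)(m_{\hat T},\cdot).
\]
By \eqref{eq:hbounds}, these functions have $C^{r+1}$ norm at most $C\delta$. Optimal curves satisfy
\begin{equation}\label{eq:EL}
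\ddot\gamma=DV(\gamma)+Da(s,\gamma),\qquad\dot\gamma(\hat T)=-Db\big(\gamma(\hat T)\big),
\end{equation}
where $D$ is the spatial gradient. Define
\[
\mathcal N^2=\frac1\Lambda\int_0^{\hat T}\|\mu_s\|^2\dd s+\|\mu_{\hat T}\|^2,
\]
and define $\mathcal N_K$ in the same way with $|\cdot|_K$ in place of $\|\cdot\|$. By \eqref{eq:LL} and \eqref{eq:garding},
\begin{equation}\label{eq:LLrun}
A\mathcal N_K^2\le M\mathcal N^2 .
\end{equation}
By \eqref{eq:hbounds} and $\Lambda\ge1$,
\begin{equation}\label{eq:Delta}
\Delta:=\Big(\int_0^{\hat T}\|Da(s,\cdot)-Da'(s,\cdot)\|_\infty^2\dd s\Big)^{1/2}+\|Db-Db'\|_\infty\le C\delta\mathcal N .
\end{equation}
In the next two steps we show that, for small $\delta$,
\begin{equation}\label{eq:obsrun}
\mathcal N\le C(\mathcal N_K+\Delta).
\end{equation}

\emph{Step 2: the case $\hat T\le T_0+1$.} Let $s\mapsto X_s(y)$ be the solution of \eqref{eq:EL} that ends at $y$, so that $m_s=X_s\sharp m_{\hat T}$. The horizon is bounded, so Gronwall's inequality, applied to the equation and its derivatives in $y$, gives
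\[
\|X_s-\Id\|_{C^r}\le C,\qquad\|X_s-X_s'\|_\infty\le C\Delta .
\]
Let $P_s(y)$ solve the same problem with the term $DV$ deleted:
\[
P_s(y)=y+(\hat T-s)Db(y)+\int_s^{\hat T}(u-s)Da\big(u,P_u(y)\big)\dd u .
\]
Gronwall's inequality again gives $\|P_s-\Id\|_{C^r}\le C$, and inserting this in the formula gives $\|P_s-\Id\|_{C^r}\le C\delta$. If $\delta$ is small and $y\notin B_{2\rho}$, the curve $P_s(y)$ never meets the support of $V$, so it equals $X_s(y)$.

Since $X_0\sharp m_{\hat T}=m_0=X_0'\sharp m'_{\hat T}$, Lemma \ref{lem:obs} applies to $X_0,X_0',P_0$. It yields $\|\mu_{\hat T}\|\le C(|\mu_{\hat T}|_K+\Delta)$. Moreover,
\begin{equation}\label{eq:transfer}
\int\varphi\dd\mu_s=\int\varphi\circ X_s\dd\mu_{\hat T}+\int(\varphi\circ X_s-\varphi\circ X_s')\dd m'_{\hat T},
\end{equation}
so $\|\mu_s\|\le C(\|\mu_{\hat T}\|+\Delta)$ for every $s$. This proves \eqref{eq:obsrun}.

\emph{Step 3: the case $\hat T>T_0+1$.} The derivatives of $X_s$ can now grow exponentially with $\hat T$. We will therefore observe the players shortly after they reach the well.

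For small $\delta$, Lemma \ref{lem:capture} shows that $m_s$ and $m_s'$ are concentrated on $B_{\rho/2}$ when $s\ge T_0$. By \eqref{eq:inside},
\begin{equation}\label{eq:late}
\|\mu_s\|\le C|\mu_s|_K\qquad\text{for }T_0\le s\le\hat T .
\end{equation}
Fix $\tau\in[T_0,T_0+1]$, and regard $a,b$ as periodic functions on $\R^d$. Since $DV(x)=x$ in $B_{\rho/2}$, an optimal curve with $\gamma(\tau)=y$ solves
\begin{equation}\label{eq:bvp}
\ddot z=z+Da(s,z)\ \text{ on }[\tau,\hat T],\qquad z(\tau)=y,\qquad\dot z(\hat T)=-Db\big(z(\hat T)\big).
\end{equation}
The linear problem $\ddot z=z+\alpha$, $z(\tau)=y$, $\dot z(\hat T)=\beta$ has the unique solution
\[
z(s)=\frac{y\cosh(\hat T-s)+\beta\sinh(s-\tau)}{\cosh(\hat T-\tau)}-\int_\tau^{\hat T}\frac{\sinh\big((s\wedge u)-\tau\big)\cosh\big(\hat T-(s\vee u)\big)}{\cosh(\hat T-\tau)}\,\alpha(u)\dd u .
\]
The kernel and its $s$-derivative are bounded by $2e^{-|s-u|}$. Hence, with an absolute constant,
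\begin{equation}\label{eq:green}
\|z\|_\infty+\|\dot z\|_\infty\le C\big(|y|+|\beta|+\|\alpha\|_{L^p}\big)\qquad\text{for }p=2\text{ and for }p=\infty .
\end{equation}

By \eqref{eq:green} with $p=\infty$, for small $\delta$ problem \eqref{eq:bvp} is the fixed point problem for a $\frac12$-contraction on $C([\tau,\hat T];\R^d)$. This map is of class $C^r$ in $(y,z)$, and its derivatives of orders $1,\dots,r$ are bounded independently of $\hat T$. So \eqref{eq:bvp} has a unique solution $z_y$, and by the implicit function theorem $y\mapsto z_y$ obeys bounds of the same kind. Using \eqref{eq:green} once more, we see that $v(y):=\dot z_y(\tau)$ satisfies $\|v\|_{C^r(B_{2\rho})}\le C$.

To compare $z_y$ with $z_y'$, split the difference of the source terms as
\[
\big[Da(s,z_y)-Da(s,z_y')\big]+\big[Da(s,z'_y)-Da'(s,z_y')\big],
\]
and split the boundary terms in the same way. Apply \eqref{eq:green} with $p=\infty$ to the first bracket and with $p=2$ to the second. This gives
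\[
\|z_y-z_y'\|_\infty+\|\dot z_y-\dot z'_y\|_\infty\le C\delta\|z_y-z_y'\|_\infty+C\Delta,
\]
and therefore $\|v-v'\|_\infty\le C\Delta$.

For $s\le T_0$, let $X_{s,\tau}(y)$ be the position at time $s$ of the solution of the differential equation in \eqref{eq:EL} with position $y$ and velocity $v(y)$ at time $\tau$. Then $m_s=X_{s,\tau}\sharp m_\tau$. Since $\tau-s\le T_0+1$, on $B_{2\rho}$ we have $\|X_{s,\tau}-\Id\|_{C^r}\le C$ and $\|X_{s,\tau}-X_{s,\tau}'\|_\infty\le C\Delta$.

Now write \eqref{eq:transfer} with $\tau$ and $X_{s,\tau}$ in place of $\hat T$ and $X_s$. As $\mu_\tau$ is concentrated on $B_{\rho/2}$, we may multiply $\varphi\circ X_{s,\tau}$ by a cutoff and apply \eqref{eq:dual}. We obtain
\[
\|\mu_s\|\le C\big(|\mu_\tau|_K+\Delta\big)\qquad\text{for }0\le s\le T_0\le\tau\le T_0+1 .
\]
Square this, integrate in $s$ and $\tau$, and divide by $\Lambda$. Together with \eqref{eq:late}, this proves \eqref{eq:obsrun}.

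\emph{Step 4: conclusion.} By \eqref{eq:Delta} and \eqref{eq:obsrun}, there are constants $\delta_*\in(0,1]$ and $C_*$, independent of $A$, such that $\mathcal N\le C_*\mathcal N_K$ for $\delta\le\delta_*$. Take $A=1+MC_*^2$ and $\Lambda_0=A/\delta_*$. Then \eqref{eq:LLrun} gives $\mathcal N=0$. The flows are continuous in time, so $m_s=m_s'$ for all $s$. Thus $\eta$ and $\eta'$ have the same terminal measure and are concentrated on solutions of the same problem \eqref{eq:EL}. Such a solution is determined by its endpoint, so $\eta=\eta'$.
\end{proof}

\section{When is the conjecture true?}\label{sec:moments}

We return to the reduced game. A non-convex terminal cost makes some players indifferent between several endpoints. If the equilibrium is to be unique, the interaction must decide how each such group of players divides. We will show that for $d\ge2$ there are too many such decisions for finitely many moments to make.

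\subsection{Finitely many moments cannot break all ties}

\begin{assumption}\label{as:moments}
The function $g(m,\cdot)$ depends on $m$ only through $\sigma(m)=\int\phi\dd m$, where $\phi:\R^d\to\R^n$ is continuous and has at most quadratic growth. Each $D_xg(m,\cdot)$ is Lipschitz. For some $p\in[1,2)$ and some locally bounded function $C(\cdot)$ on $\PP_2(\R^d)$,
\begin{equation}\label{eq:growth}
g(m,x)\ge-C(m)(1+|x|^p).
\end{equation}
\end{assumption}

Condition \eqref{eq:growth} ensures that best responses exist on every horizon. The next lemma is an elementary instance of two known principles: Motzkin's theorem on nearest points \cite{Motzkin} and the propagation of singularities of semiconcave functions \cite{AC}.

\begin{lemma}\label{lem:ties}
Let $d\ge2$, and let $\psi:\R^d\to\R$ be continuous, superlinear and not convex. Set $R(\xi)=\operatorname{argmin}_y\{\psi(y)-\xi\cdot y\}$. Then either some $R(\xi)$ is infinite, or $R(\xi)$ has at least two points for infinitely many $\xi$.
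\end{lemma}

\begin{proof}
The Legendre transform satisfies $\partial\psi^*(\xi)=\operatorname{conv}R(\xi)$. Since $\psi^{**}$ is finite, every $y$ belongs to some $\partial\psi^*(\xi)$. If all the sets $R(\xi)$ were singletons, $\psi$ would have a supporting hyperplane at every point and would be convex. So some $R(\xi_0)$ has at least two points.

Suppose the conclusion fails. Then $R(\xi_0)=\{z_1,\dots,z_k\}$ with $k\geq 2$, and on a small punctured ball around $\xi_0$ we have $R(\xi)=\{y(\xi)\}$. Let $\varepsilon$ be a third of the least distance between the $z_j$. The correspondence $R$ is locally bounded and has a closed graph. Hence $y(\cdot)$ is continuous and, after shrinking the ball, takes values in $\bigcup_jB_\varepsilon(z_j)$. The punctured ball is connected because $d\ge2$, so all values lie in one of these balls, say $B_\varepsilon(z_1)$.

On the other hand, optimality gives $(y(\xi)-z_2)\cdot(\xi-\xi_0)\ge0$. For $\xi=\xi_0+s(z_2-z_1)$ with small $s>0$, this implies $|y(\xi)-z_1|\ge|z_2-z_1|$, a contradiction.
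\end{proof}

\begin{theorem}\label{thm:ties}
Let $d\ge2$ and let Assumption \ref{as:moments} hold. Suppose $g(\bar m,\cdot)$ is not convex for some $\bar m$. Then there are $T>0$ and a finitely supported $m_0$ for which the reduced game has a continuum of equilibria with finitely supported terminal measures.
\end{theorem}

\begin{proof}
By adding and deleting components, we may assume that $\phi_1=1$ and that $\phi(\R^d)$ spans $\R^n$. Non-convexity of $g(\bar m,\cdot)$ persists under small changes of $\bar m$. We may therefore assume that $\bar m=\sum_{i=1}^kw_i\delta_{y_i}$, where $w_i>0$ and $\phi(y_1),\dots,\phi(y_n)$ form a basis. Consequently, if each $y_i'$ is close enough to $y_i$ and $e\in\R^n$ is small enough, there are weights $w_i'>0$ such that
\begin{equation}\label{eq:adjust}
\sum_iw_i'\phi(y_i')=\sigma(\bar m)-e .
\end{equation}

Write $\psi_T(y)=g(\bar m,y)+|y|^2/2T$. There is a largest $T_*\in(0,\infty)$ for which $\psi_{T_*}$ is convex. Call $\{z,z'\}$ a \emph{tie} if $z\ne z'$ and both points belong to the same set $R_{T,\bar m}(x)$. We claim that for some $T$ there are infinitely many disjoint ties, together with points $y_i'\in E_{T,\bar m}$ close enough to the $y_i$ for \eqref{eq:adjust}.

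If $\psi_{T_*}$ is not strictly convex, take $T=T_*$ and $y_i'=y_i$. Then $E_{T,\bar m}=\R^d$, and any two points of a segment on which $\psi_{T_*}$ is affine form a tie.

If $\psi_{T_*}$ is strictly convex, let $x_i=S_{T_*,\bar m}(y_i)$, so that $R_{T_*,\bar m}(x_i)=\{y_i\}$. For $T>T_*$ choose $y_i'\in R_{T,\bar m}(x_i)$. These points stay bounded as $T\downarrow T_*$ by \eqref{eq:growth}, and so $y_i'\to y_i$. Fix $T>T_*$ close enough to $T_*$. Then Lemma \ref{lem:ties} applies to $\psi_T$, with $\xi=x/T$. The sets $R_{T,\bar m}(x)$ are disjoint for distinct $x$, so there are infinitely many disjoint ties. This proves the claim.

Choose $n+1$ disjoint ties $\{z_j,z_j'\}$. There are numbers $c_j$ with $\max_j|c_j|=1$ and
\[
\sum_{j=1}^{n+1}c_j\big(\phi(z_j)-\phi(z_j')\big)=0 .
\]
Apply \eqref{eq:adjust} with $e=\varepsilon\sum_j(\phi(z_j)+\phi(z_j'))$, where $\varepsilon>0$ is small. For $|s|\le1$ define
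\[
\nu_s=\sum_iw_i'\delta_{y_i'}+\varepsilon\sum_j\big((1+sc_j)\delta_{z_j}+(1-sc_j)\delta_{z_j'}\big).
\]
These measures are distinct and nonnegative, and $\sigma(\nu_s)=\sigma(\bar m)$. In particular they have mass one, and $g(\nu_s,\cdot)=g(\bar m,\cdot)$. Each is concentrated on $E_{T,\bar m}$. Finally, $S_{T,\bar m}(z_j)=S_{T,\bar m}(z_j')$, so $m_0:=S_{T,\bar m}\sharp\nu_s$ does not depend on $s$. By Lemma \ref{lem:reduced}, each $\nu_s$ is the terminal measure of an equilibrium starting from $m_0$.
\end{proof}

\begin{remark}
Let $d\ge2$, and suppose that $g_0$ in Theorem \ref{thm:terminal} depends on finitely many moments. Replace $V$ by any $C_c^2$ function and $K$ by any finite sum $\sum_j\alpha_j(x)\beta_j(y)$ with $\alpha_j,\beta_j\in C^2_c$. The resulting cost is compactly supported in $x$, so it is convex in $x$ only if it vanishes. By Theorem \ref{thm:ties}, unconditional uniqueness fails unless $g\equiv0$.
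\end{remark}

\subsection{Necessary and sufficient conditions for uniqueness}

\begin{theorem}\label{thm:conj}
Let $d\ge2$. Suppose that $G$ is regular, that $g$ satisfies Assumption \ref{as:moments}, and that $D_x^2g$ exists and is continuous in $(m,x)$. Then statements (1)--(4) of Section \ref{sec:conj} are equivalent.
\end{theorem}

For example, the theorem applies to $G(m)=\int U\dd m+\Phi(\int\phi\dd m)$ when $U,\Phi,\phi$ are $C^2$ with bounded Hessians, $U$ and $\Phi$ are bounded below, and $\Phi$ and $\phi$ are Lipschitz.

The equilibria produced by Theorem \ref{thm:ties} are not known in advance to be minimizers. To make use of (3), we need a continuation argument, which works in every dimension.

\begin{lemma}\label{lem:cont}
Suppose that $G$ is regular, that \eqref{eq:growth} holds, and that $D_x^2g$ is continuous. If (3) holds, then every equilibrium with a finitely supported terminal measure minimizes $\mathcal J$.
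\end{lemma}

\begin{proof}
Let the equilibrium have horizon $T$ and terminal measure $\bar m=\sum_{i=1}^kw_i\delta_{\bar y_i}$, with $w_i>0$. For $t>0$ and $\mathbf x\in(\R^d)^k$, let $m(t,\mathbf x)$ be the terminal measure of the minimizer with horizon $t$ and initial measure $\sum_iw_i\delta_{x_i}$.

We first check that $m(\cdot,\cdot)$ is continuous into $\PP_2$. The minimum value of \eqref{eq:plan} is upper semicontinuous in $(t,\mathbf x)$, as one sees by keeping $Y$ fixed. Along a convergent sequence of data, the optimal joint laws therefore have bounded second moments. By lower semicontinuity and (3), they converge narrowly to the optimal law for the limiting data. Both terms of \eqref{eq:plan} are lower semicontinuous and their sum converges, so the first term converges. Thus the second moments of $(X,Y-X)$ converge, which gives convergence in $\PP_2$.

Set $x_i(t)=S_{t,\bar m}(\bar y_i)$ and
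\[
I=\{t\in(0,T]:\ m(t,\mathbf x(t))=\bar m\}.
\]
The set $I$ is closed in $(0,T]$. By Lemma \ref{lem:reduced}, it suffices to show that $T\in I$.

All small $t$ belong to $I$. Indeed, let $\sharp(\bar Y)=\bar m$ and $X=\bar Y+tD\tilde G(\bar Y)$. For small $t$ the functional $Y\mapsto\E|X-Y|^2/2t+\tilde G(Y)$ is convex, and $\bar Y$ is a critical point. Since $X$ takes finitely many values, every admissible joint law is the law of $(X,Y)$ for some $Y$. Hence $(X,\bar Y)$ is the minimizer.

It remains to show that $I$ contains a neighborhood of each $t_*\in I$ with $t_*<T$. By \eqref{eq:contact}, the function $z\mapsto|x_i(t_*)-z|^2/2t_*+g(\bar m,z)$ exceeds its value at $\bar y_i$ by at least
\[
\Big(\frac1{2t_*}-\frac1{2T}\Big)|z-\bar y_i|^2 .
\]
So $\bar y_i$ is its only minimum point, and its Hessian there is positive definite. Let $(t,\mathbf x)$ be near $(t_*,\mathbf x(t_*))$. By continuity of $D_x^2g$, the function $z\mapsto|x_i-z|^2/2t+g(m(t,\mathbf x),z)$ is strictly convex on a fixed ball around $\bar y_i$. By \eqref{eq:growth} and continuity of $g$, all its minimum points lie in that ball. It therefore has a unique minimum point $y_i(t,\mathbf x)$, which depends continuously on $(t,\mathbf x)$.

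Since minimizers are equilibria, $m(t,\mathbf x)=\sum_iw_i\delta_{y_i(t,\mathbf x)}$. Hence $\mathbf x$ can be recovered from $t$ and $\mathbf y=\mathbf y(t,\mathbf x)$ by
\begin{equation}\label{eq:recover}
x_i=y_i+tD_xg\Big(\sum_jw_j\delta_{y_j},\,y_i\Big).
\end{equation}
Thus $(t,\mathbf x)\mapsto(t,\mathbf y(t,\mathbf x))$ is a continuous injection of an open subset of $\R^{1+dk}$ into $\R^{1+dk}$. By Brouwer's invariance of domain, its image is open. The image contains $(t_*,\bar{\mathbf y})$, so it contains $(t,\bar{\mathbf y})$ for all $t$ near $t_*$. By \eqref{eq:recover}, the preimage of this point is $(t,\mathbf x(t))$. Hence $t\in I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
By Lemma \ref{lem:easy}, we need only show that (3) implies (1). By Lemma \ref{lem:cont}, for given $T$ and $m_0$ at most one equilibrium has a finitely supported terminal measure. By Theorem \ref{thm:ties}, every $g(m,\cdot)$ is therefore convex. We are now in the setting of \cite[Theorem 3.4]{Graber}, but we can also finish directly.

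Let $Y\in\HH$ take finitely many values, let $T>0$, and set $X=Y+TD\tilde G(Y)$. By convexity in $x$, the pair $(X,Y)$ defines an equilibrium. By Lemma \ref{lem:cont} it minimizes \eqref{eq:plan}, so
\[
\tilde G(Z)\ge\tilde G(Y)+\E\big[D\tilde G(Y)\cdot(Z-Y)\big]-\frac{\E|Z-Y|^2}{2T}\qquad\forall Z\in\HH .
\]
Letting $T\to\infty$ and using the density of such $Y$, we conclude that $\tilde G$ is convex.
\end{proof}

\subsection{Two examples on the line}

From now on $d=1$. Let $b(m)=\int y\dd m$ and
\[
v(z)=\frac{z^2}{1+z}=z-1+\frac1{1+z},\qquad z\ge0 .
\]
The function $v$ is strictly convex, and $y\mapsto v(y^2)$ has a bounded second derivative. Both examples rest on the following observation.

\begin{lemma}\label{lem:line}
Consider two equilibria with the same $T$ and $m_0$. Suppose their terminal measures have the same mean $b$ and give the same terminal cost $w(y^2)+by$, where $w$ is strictly convex on $[0,\infty)$. Then they coincide.
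\end{lemma}

\begin{proof}
A best response $y$ from $x$ satisfies $y(x-Tb)\ge0$, and $z=y^2$ minimizes the strictly convex function $w(z)+z/2T-|x/T-b|\sqrt z$. So the best response is unique except possibly at $x=Tb$, where there may be two, say $\pm\alpha$. The division of the mass $m_0(\{Tb\})$ between $\alpha$ and $-\alpha$ is then determined by the mean $b$.
\end{proof}

\begin{proposition}
The function
\[
G_1(m)=\int\Big(v(y^2)-\frac{y^2}2\Big)\dd m+\frac{b(m)^2}2
\]
satisfies all hypotheses of Theorem \ref{thm:conj} except $d\ge2$, with the single moment $b$. It satisfies (3) and (4), but not (1).
\end{proposition}

\begin{proof}
We have $g(m,y)=v(y^2)-y^2/2+b(m)y$ and $v(y^2)-y^2/2\ge-1$, from which the hypotheses follow. For two equilibria, \eqref{eq:LL} reads $(b(m)-b(m'))^2\le0$. Lemmas \ref{lem:line} and \ref{lem:easy} now give (4) and (3). If $Y=\pm1$ with equal probabilities, then $\tilde G_1(sY)=v(s^2)-s^2/2$, which has second derivative $-1$ at $s=0$.
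\end{proof}

For particular $T$ and $m_0$, it is known that a unique minimizer can coexist with several equilibria \cite{Graber,DJS}. In our last example there are several equilibria although the minimizer is unique for \emph{all} $T$ and $m_0$. It also shows that continuity of $D_x^2g$ cannot be dropped from Lemma \ref{lem:cont}.

Set $N(\delta_0)=0$, and for $m\ne\delta_0$ define $N=N(m)>0$ by
\begin{equation}\label{eq:N}
\int\sqrt{1+y^2/N^2}\dd m(y)=2 .
\end{equation}

\begin{proposition}
The function
\[
G_2(m)=\int v(y^2)\dd m-N(m)^2+\frac{b(m)^2}2
\]
is regular, its linear derivative satisfies \eqref{eq:growth}, and (3) holds. However, for $m_0=\delta_0$ and every $T>3/2$ there are at least two equilibria.
\end{proposition}

\begin{proof}
\emph{Step 1: regularity.} Since $\sqrt{1+u^2}\le1+|u|$, we have $N(m)\le\int|y|\dd m$. Hence $G_2\ge-1$, and both the linear derivative and the lifted gradient of $N^2$ vanish at $\delta_0$. For $m\ne\delta_0$, set
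\[
\beta=2-\int\frac N{\sqrt{N^2+y^2}}\dd m\in[1,2].
\]
Implicit differentiation of \eqref{eq:N} shows that $N$ has linear derivative $\beta^{-1}\sqrt{N^2+y^2}$ and lifted gradient $\beta^{-1}Y/\sqrt{N^2+Y^2}$. This gradient is bounded pointwise by $1$, so $N$ is $1$-Lipschitz for $W_1$. The required lower semicontinuity of $G_2$ follows. Also
\begin{equation}\label{eq:g2}
g(m,y)=v(y^2)-\frac{2N}\beta\sqrt{N^2+y^2}+b(m)y,
\end{equation}
where the middle term is zero at $\delta_0$. The $y$-derivative of that term is bounded by $2N$. Hence $g$ and $D_xg$ are continuous, including at $\delta_0$, and \eqref{eq:growth} holds with $p=1$.

The lifted gradient of $N^2$ is $2\theta/\beta$, where $\theta=NY/\sqrt{N^2+Y^2}$. Take $Y,Y'$ with $0<N\le N'$, and let $\varepsilon=\|Y-Y'\|_{\HH}$. The partial derivatives of $\lambda y/\sqrt{\lambda^2+y^2}$ are bounded by $1$, and those of $\lambda/\sqrt{\lambda^2+y^2}$ by $1/\lambda$. Thus $\|\theta-\theta'\|_{\HH}\le2\varepsilon$ and $|\beta-\beta'|\le2\varepsilon/N$. Since $|\theta|\le N$, we get $\|\theta/\beta-\theta'/\beta'\|_{\HH}\le4\varepsilon$. By continuity at $0$, the gradient is Lipschitz on all of $\HH$. So $G_2$ is regular.

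\emph{Step 2: the minimizer is unique.} We interpolate squares, a device familiar from \cite{BBL}. Realize two minimizers of \eqref{eq:plan} as $(X,Y_0)$ and $(X,Y_1)$. By choosing a sign at random, we can construct $Y$ with
\[
Y^2=\tfrac12(Y_0^2+Y_1^2),\qquad\E[Y\mid X,Y_0,Y_1]=\tfrac12(Y_0+Y_1).
\]
Then $\E|X-Y|^2$ is the average of $\E|X-Y_0|^2$ and $\E|X-Y_1|^2$. Let $N_i=N(\sharp(Y_i))$ and $\lambda^2=\frac12(N_0^2+N_1^2)$. The function $(s,z)\mapsto\sqrt{s(s+z)}$ is concave on $[0,\infty)^2$, so by \eqref{eq:N},
\[
\E\sqrt{\lambda^2(\lambda^2+Y^2)}\ge\frac12\sum_{i=0,1}\E\sqrt{N_i^2(N_i^2+Y_i^2)}=2\lambda^2 .
\]
Therefore $N(\sharp(Y))^2\ge\lambda^2$. By strict convexity of $v$ and of $b^2$, the pair $(X,Y)$ would cost strictly less than the minimum unless $Y_0^2=Y_1^2$ a.s.\ and $\E Y_0=\E Y_1$. So the two minimizers have the same $N$, $\beta$ and $b$. They are equilibria, and the cost \eqref{eq:g2} has the form required in Lemma \ref{lem:line}. Hence they coincide.

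\emph{Step 3: there are two equilibria.} Let $m_0=\delta_0$. Since $g(\delta_0,y)=v(y^2)$ is smallest at $y=0$, staying at the origin is an equilibrium, and its potential is $0$. If instead $Y=\pm\alpha$ with equal probabilities, then $N^2=\alpha^2/3$, and \eqref{eq:plan} equals
\[
\Big(\frac1{2T}-\frac13\Big)\alpha^2+\frac{\alpha^4}{1+\alpha^2}.
\]
For $T>3/2$ this is negative when $\alpha>0$ is small. The minimizer is therefore a second equilibrium.
\end{proof}

\section{Conclusion}

We have examined what remains of the equivalence in \cite[Theorem 3.4]{Graber} without convexity in the state variable. For regular potentials we always have $(1)\Leftrightarrow(2)\Rightarrow(4)\Rightarrow(3)$. The implication $(2)\Rightarrow(4)$ cannot be reversed in any dimension, and $(4)\Rightarrow(3)$ cannot be reversed in dimension one. Full equivalence returns in dimension at least two for the couplings with finitely many moments covered by Theorem \ref{thm:conj}.

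Our construction shows that unconditional uniqueness is compatible with arbitrary smooth costs outside a small ball, on the torus or in a bounded region of $\R^d$. The change inside the ball is large, and we have not tried to optimize its size. We have also relied on the absence of noise, since an optimal curve is then determined by its endpoint. It would be interesting to know whether a local change of the costs can restore uniqueness in second order games.

\end{document}
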